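\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim*}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OBDD}{\ensuremath{\mathtt{OBDD}}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\Read}{\mathtt{Read}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\QP}{\mathbf{QP}}

\title{Approximating Hard XAI Queries on Decision Diagrams:\\
A Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explanation of an automated decision is useful only if a person can read
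it, which is why eXplainable AI (XAI) looks for short ones. Ledaguenel,
Capelli and Lagniez proved that shortest and preferred abductive explanations
are $\NP$-hard to compute when the classifier is an Ordered Binary Decision
Diagram. We strengthen this to a tight approximation threshold. For diagrams
with $n$ variables, no quasi-polynomial algorithm can distinguish decisions
that have an explanation of size $n^{1/2+\eps}$ from decisions whose
explanations all have size at least $n^{1-\eps}$, unless $\NP$ has
quasi-polynomial algorithms. Conversely, we give a deterministic
quasi-polynomial algorithm whose ratio is $n^{1/2+\eps}$, up to a factor
polylogarithmic in the size of the diagram, for arbitrary additive
preferences. Likewise, if a shortest explanation has size $k$, then size
$k^{2+\eps}$ can be reached up to such a factor, and size $k^{2-\eps}$ cannot.
Assuming only $\PP\ne\NP$, we exclude the ratios $2^{\log^{1-\eps}N}$ for
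shortest explanations and $N^{1-\eps}$ for shortest implicants on inputs of
size $N$.
\end{abstract}

\section{Introduction}
Classifiers now take part in decisions that must be justified to the people
they affect. Formal approaches to eXplainable AI (XAI) answer this demand with
justifications that can be verified. An abductive explanation
\citep{shih,ignatiev} is a set of feature values of the input that forces the
decision, whatever values the other features take. A decision usually has many
such explanations. One would like to present a shortest one, or one that is
cheapest according to the preferences of the person who receives it
\citep{audemard}.

Knowledge compilation \citep{darwiche} makes many queries on a classifier
tractable, but not these. Ledaguenel, Capelli and Lagniez \citep{lcl} proved
that computing a shortest abductive explanation (their Corollary~8) or a
shortest implicant (their Theorem~5) is $\NP$-hard for an Ordered Binary
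Decision Diagram (\OBDD). They then showed that both queries become tractable
once the dual-rail encoding $f^{\pm}$ of the classifier $f$, whose models are
the implicants of $f$, has been compiled. That compilation comes with no
polynomial bound on its size, and their hardness results concern exact optima.
It thus remained possible that nearly shortest explanations could be obtained
from the \OBDD{} itself.

We show that they cannot, and we determine by how much one has to miss. Let $n$
be the number of variables and $N$ the size of the input. \emph{Up to factors
polylogarithmic in $N$, the ratio $n^{1/2+\eps}$ is achievable in
quasi-polynomial time, and the ratio $n^{1/2-\eps}$ is not, unless $\NP$ has
quasi-polynomial algorithms} (Theorems~\ref{th:hard} and~\ref{th:algo}). The
lower bound holds for shortest explanations, and the algorithm handles any
additive preferences. In terms of the size $k$ of a shortest explanation, the
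same theorems place the threshold at explanations of size $k^2$. The diagrams
in the lower bound have size quasi-polynomial in $n$. We therefore also give
two polynomial-time reductions, which strengthen both hardness results
of~\citep{lcl} under the original assumption $\PP\neq\NP$.
Table~\ref{tab:results} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Query on an} \OBDD & \textbf{Ratio} & \textbf{Status} & \\
\midrule
Shortest explanation & $n^{1/2-\eps}\log^{O(1)}N$ &
  hard unless $\NP\subseteq\QP$ & Theorem~\ref{th:hard}\\
Shortest or optimal explanation & $n^{1/2+\eps}\log^{O(1)}N$ &
  quasi-polynomial time & Theorem~\ref{th:algo}\\
\midrule
Shortest explanation & $2^{\log^{1-\eps}N}$ & $\NP$-hard &
  Theorem~\ref{th:labelcut}\\
Shortest implicant & $N^{1-\eps}$ & $\NP$-hard & Theorem~\ref{th:implicant}\\
\bottomrule
\end{tabular}
\caption{Results of this paper, for every fixed $\eps>0$.}
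\label{tab:results}
\end{table}

\paragraph{Outline.} Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:machines} introduces
the machines from which our hard diagrams are built. The lower bounds are
proved in Section~\ref{sec:hard} and the matching algorithm is given in
Section~\ref{sec:algo}. Section~\ref{sec:conclusion} lists what remains open.

\section{Related works}\label{sec:related}
Shortest explanations are $\NP$-hard for decision trees and free binary
decision diagrams \citep{barcelo}. For \OBDD{}, Ordyniak et
al.~\citep{ordyniak} also prove $\NP$-hardness, as well as
$\mathbf{W}[2]$-hardness in the size of the explanation. The reduction
of~\citep{lcl} adapts an encoding of hypergraph transversals due to de Colnet
and Marquis \citep{colnet}. Combined with the hardness of set cover
\citep{dinursteurer}, that encoding excludes ratios $o(\log N)$. We know of no
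stronger published bound for \OBDD. The inapproximability result
of~\citep{kozachinskiy} is about probabilistic explanations, which are a
different notion.

The closest problems outside XAI are minimum monotone satisfying assignment
\citep{umans,dinursafra,chlamtac} and minimum label cut \citep{zhang}. In
both, a variable may be consulted many times and in any order, so their lower
bounds do not directly apply to \OBDD. Label cut can be approximated within
the square root of the number of \emph{edges} \citep{zhang}. A guarantee of
that form is void for diagrams with more than $n^2$ edges.

We borrow several tools. Replacing an object by the list of its neighbours in
a pseudorandom graph, in order to amplify a gap, is an idea of Umans
\citep{umans}. The graphs we use are those of Guruswami, Umans and Vadhan
\citep{guv}, whose linear case was pointed out by Cheraghchi
\citep{cheraghchi}. Creating a gap with a hash function that is injective on a
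small solution appears in the work of Marx \citep{marx}, recently revisited
in~\citep{glrz}. Lemma~\ref{lem:schedule} cuts a tree into balanced parts as
in the depth reduction of formulas \citep{brent}. Our algorithm guesses split
points recursively, in the spirit of~\citep{chekuri}, and relies on
disjunctive programming \citep{balas} and greedy set cover \citep{chvatal}.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, and $\log$ is in base two. Quasi-polynomial time
means time $2^{\log^{O(1)}N}$ on inputs of size $N$, and $\QP$ is the
corresponding deterministic class. Throughout, $\eps\in(0,1/2)$ is an
arbitrary constant.

\paragraph{Decision diagrams.} An \OBDD{} $\phi$ on $X_1,\dots,X_n$ is a
rooted acyclic graph with sinks $\top$ and $\bot$. Every other node tests a
variable and has one outgoing edge for each of its two values, and indices
increase along each path. An instance $\x\in\{0,1\}^n$ is a \textbf{model} if
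its path ends in $\top$. The size $|\phi|$ is the number of edges, and we put
$N=|\phi|+n+2$.

\paragraph{XAI queries.} An \textbf{implicant} is a partial assignment whose
extensions are all models. Given a model $\x$, a set $T\subseteq[n]$ is an
\textbf{(abductive) explanation} if the restriction of $\x$ to $T$ is an
implicant. Negative decisions are handled by exchanging the sinks. The size of
a \textbf{shortest} explanation is $\opt(\phi,\x)$. Preferences are given by
rational weights $w_i\ge0$, and an \textbf{optimal} explanation minimizes the
dis-utility $w(T)=\sum_{i\in T}w_i$. We omit from running times a factor
polynomial in the bit length of the weights.

\paragraph{Expanders.} Let $a,s\ge1$ and $\eta\ge2$ be integers, and let $q$
be the least power of two with $q\ge a\eta s$. Fix an irreducible polynomial
$E\in\F_q[Z]$ of degree $a$, which can be found deterministically in time
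polynomial in $a$ and $\log q$ \citep{shoup}. Identify $u\in\F_2^a$ with the
polynomial $\sum_i u_iZ^{i-1}$ and put $u^{(i)}=u^{\eta^i}\bmod E$. The
\textbf{expander maps with parameters $(a,\eta,s)$} are
\[
 \Gamma_z(u)=\big(u^{(0)}(z),\dots,u^{(s-1)}(z)\big)\in\F_q^s
 \qquad(z\in\F_q).
\]
They are $\F_2$-linear when $\eta=2$. We need only a weak form of the
expansion theorem of~\citep{guv}, and we recall its proof.

\begin{lemma}[\citep{guv}]\label{lem:guv}
If $Y\subseteq\F_q^s$ and $|Y|<\eta^s$, then at most $|Y|$ vectors $u$ satisfy
$\Gamma_z(u)\in Y$ for all $z\in\F_q$.
\end{lemma}

\begin{proof}
For $0\le j\le|Y|$, let $M_j$ be the monomial in $s$ variables whose exponents
are the digits of $j$ in base $\eta$. By counting dimensions, some nonzero
$Q=\sum_jc_jM_j$ vanishes on $Y$. If $u$ is as in the statement, then
$Q(u^{(0)},\dots,u^{(s-1)})\in\F_q[Z]$ vanishes on $\F_q$ and has degree less
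than $a\eta s\le q$, so it is zero. Reducing modulo $E$ gives
$\sum_jc_ju^j=0$ in the field $\F_q[Z]/(E)$. This equation has at most $|Y|$
solutions.
\end{proof}

\section{Waiting machines}\label{sec:machines}
An \OBDD{} reads each variable once. To let it consult the same object
repeatedly, we provide a fresh copy of every object in each of many rounds. An
explanation may then fix different objects in different rounds. We compensate
by allowing the computation to wait.

\begin{definition}
A \textbf{waiting machine} has a finite set of states, including distinct
initial and final states, a finite set $\mathcal Y$ of \textbf{guards}, and a
set of \textbf{moves} between states. A move either is unguarded or carries
one guard.

A set $Y\subseteq\mathcal Y$ \textbf{blocks} the machine if every sequence of
moves from the initial to the final state uses a guard in $Y$.

The machine \textbf{beats} a sequence $Y_1,\dots,Y_r\subseteq\mathcal Y$ if it
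can go from the initial to the final state in $r$ rounds, where in round $j$
it waits, or takes one unguarded move, or takes one move whose guard is not in
$Y_j$.
\end{definition}

\begin{example}
Take a path of two moves, with guards $y_1$ and then $y_2$. Each of $\{y_1\}$
and $\{y_2\}$ blocks this machine. It beats the sequence $(\{y_2\},\{y_1\})$,
and it does not beat $(\{y_1\},\emptyset)$.
\end{example}

\begin{lemma}\label{lem:obdd}
Given a waiting machine with fewer than $2^\beta$ states and fewer than
$2^\beta$ moves, and integers $r,L\ge1$, one can build in time polynomial in
$n2^\beta$ an \OBDD{} $\phi$ on $n=2r(\beta L+|\mathcal Y|)$ variables, of
size $O(n4^\beta)$ and with model $\mathbf 0$, such that:
\begin{enumerate}
\item if $Y$ blocks the machine, then $\opt(\phi,\mathbf0)\le2r|Y|$;
\item from any explanation $T$ with $|T|<rL$, one can compute in polynomial
time a sequence $Y_1,\dots,Y_r$ that the machine does not beat, with
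$|Y_j|\le|T|/r$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the moves starting from $1$. The variables are ordered in $2r$ rounds.
A round consists of $\beta$ blocks of $L$ variables, followed by one variable
for each guard. The parities of the blocks spell a number in binary. The
machine takes the move with this number if the move exists, starts in the
current state, and either is unguarded or has its guard variable equal to $1$
in this round. Otherwise the machine waits. Let $\phi$ be false exactly when
the machine, started in the initial state, is in the final state after the
last round. The diagram needs to remember a state, a number and a constant
number of further bits, so its width is $O(4^\beta)$. On $\mathbf0$ the
machine always waits, so $\mathbf0$ is a model.

If $Y$ blocks the machine, then the variables of the guards in $Y$, taken in
all rounds, form an explanation. This proves the first item.

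For the second item, select $r$ rounds that each contain at most $|T|/r<L$
variables of $T$. Let $Y_j$ be the set of guards whose variable in the $j$-th
selected round belongs to $T$. In a selected round every block has a variable
outside $T$, so any number can be spelled, and any guard outside $Y_j$ can be
set to $1$, while $T$ stays at $0$. In the other rounds we set all variables
to $0$, and the machine waits. If the machine beat $Y_1,\dots,Y_r$, we would
thus obtain a non-model that agrees with $\mathbf0$ on $T$.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}
We begin with the two polynomial-time reductions, which are short, and then
turn to the main lower bound.

\paragraph{Shortest implicants.} De Colnet and Marquis
\citep[Proposition~13]{colnet} showed that, unless $\PP=\NP$, one cannot
decide in polynomial time whether an \OBDD{} has an implicant that uses only
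variables from a given set. The usual substitution of parities for variables
turns this into a gap.

\begin{theorem}\label{th:implicant}
Unless $\PP=\NP$, a shortest implicant of an \OBDD{} cannot be approximated
within $N^{1-\eps}$ in polynomial time.
\end{theorem}

\begin{proof}
Let $\psi$ be a satisfiable \OBDD{} with input size $N_0$, let $V$ be the
given set of variables, and put $M=N_0^{\lceil3/\eps\rceil}$. Replace each
variable outside $V$ by the parity of a block of $M$ new variables. This gives
an \OBDD{} $\phi$ with $N=O(MN_0)$. An implicant of $\psi$ within $V$ is an
implicant of $\phi$ of size at most $N_0$. Conversely, an implicant of $\phi$
of size less than $M$ leaves a variable free in each block, so its restriction
to $V$ is an implicant of $\psi$. Since $N^{1-\eps}N_0<M$ for large $N_0$, an
approximation within $N^{1-\eps}$ decides the problem.
\end{proof}

\paragraph{Label cuts.} In the label cut problem each edge of a graph has a
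label, and one seeks the fewest labels whose edges separate two given
vertices. On inputs of length $N_0$ it is $\NP$-hard to approximate within
$2^{\log^{1-\eps}N_0}$, for every $\eps>0$ \citep{zhang}.

\begin{theorem}\label{th:labelcut}
Unless $\PP=\NP$, a shortest explanation for a model of an \OBDD{} cannot be
approximated within $2^{\log^{1-\eps}N}$ in polynomial time.
\end{theorem}

\begin{proof}
View the graph as a waiting machine whose guards are the labels, so that label
cuts are blocking sets. Apply Lemma~\ref{lem:obdd} with $L=|\mathcal Y|+1$ and
with $r$ equal to the number of vertices. Then $N=N_0^{O(1)}$, and
$\opt(\phi,\mathbf0)$ is at most $2r$ times the size of a minimum label cut.

From an explanation $T$ we can find a label cut of size at most $|T|/r$. If
$|T|\ge rL$, take $\mathcal Y$. Otherwise consider the sequence
$Y_1,\dots,Y_r$ given by the lemma. Since the machine can wait, the set of
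states reachable after $j$ rounds never shrinks. If no $Y_j$ blocked the
machine, this set would grow in every round until it contained the final
state, and the machine would beat the sequence. Hence some $Y_j$ is a label
cut. A ratio $\alpha$ for explanations therefore gives a ratio $2\alpha$ for
label cut, and $2\cdot2^{\log^{1-\eps}N}\le2^{\log^{1-\eps/2}N_0}$ for large
$N_0$.
\end{proof}

This argument spends a round on each state, which is far too much for a tight
bound. Our goal is a machine with about $L$ guards that has a blocking set of
size $L^{o(1)}$ if a given formula is satisfiable, and that otherwise beats,
in about $L$ rounds, all sequences of total size almost $L^2$. The machine
will check a refutation of the formula. We first build refutations in which no
obstacle occurs often, and then show how to check them with little memory.

\paragraph{Sparse refutations.} Let $\Psi$ be a 3-CNF with $m=2^g$ variables
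and at most $m$ clauses. Let $s$ be an integer with $2^s\ge2m^2$, and put
$\ell=3g+2$. We use three kinds of $\F_2$-linear maps on $\F_2^m$:
\begin{itemize}
\item the $q$ expander maps $\Gamma_z$ with parameters $(m,2,s)$, where
$2ms\le q<4ms$;
\item the fingerprints $\pi_\zeta(u)=\sum_iu_i\zeta^{i-1}$, for
$\zeta\in\F_{2^{3s}}$;
\item for each clause $C$ of $\Psi$, the projection $\gamma_C$ onto the
variables of $C$.
\end{itemize}
The dyadic intervals are the $2m-1$ intervals obtained from $[m]$ by repeated
halving. For $u\in\F_2^m$, let $u_J$ be $u$ with its coordinates outside $J$
set to zero.

\begin{definition}
A \textbf{fact} is a triple $(J,h,y)$, where $J$ is a dyadic interval, $h$ is
one of the maps above and $y$ is in its codomain. A vector $u$ satisfies it if
$h(u_J)=y$. A \textbf{name} is a fact whose map is an expander map. A
\textbf{tag} is a sequence of at most $\ell$ names. A \textbf{record} $R$
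consists of a tag and of at most $2\ell$ further facts, and $[R]$ is the set
of vectors that satisfy all its names and facts. The empty record is $\rho$.
\end{definition}

We treat records as propositional variables. Let $\Delta$ be the set of the
following clauses, called \textbf{rules}:
\begin{itemize}
\item $\neg R\lor\bigvee_{R'\in B}R'$, whenever $0\le|B|\le2$ and
$[R]\subseteq\bigcup_{R'\in B}[R']$;
\item $\neg R$, whenever some clause of $\Psi$ is falsified by all vectors of
$[R]$.
\end{itemize}
There are $q^{O(\ell s)}$ records. Each set $[R]$ is defined by affine
equations, so both conditions can be tested by Gaussian elimination, using
inclusion--exclusion to count the points of $[R]$ covered by a union of two
sets. Hence $\Delta$ can be listed in time $q^{O(\ell s)}$.

\begin{lemma}\label{lem:yes}
If $\Psi$ is satisfiable, then $\Delta\land\rho$ has a model whose true
records have at most $(2mq)^\ell$ distinct tags.
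\end{lemma}

\begin{proof}
Fix a vector $u$ that satisfies $\Psi$, and make $R$ true when $u\in[R]$. Then
$\rho$ and all the rules are true. The vector $u$ satisfies exactly
$(2m-1)q<2mq$ names, and these form at most $(2mq)^\ell$ sequences of length
at most $\ell$.
\end{proof}

\begin{definition}
Let $S$ be a set of tags. An \textbf{$S$-refutation} is a finite rooted tree
whose nodes are labeled with records, with $\rho$ at the root, such that:
\begin{itemize}
\item a node whose tag is not in $S$ is a leaf;
\item a node whose tag is in $S$ has at most two children, and
$\neg R\lor\bigvee_{R'\in B}R'$ is a rule, where $R$ is its label and $B$ is
the possibly empty set of labels of its children.
\end{itemize}
It is \textbf{$K$-sparse} if each element of $S$ is the tag of at most $K$
nodes.
\end{definition}

In the next proof, fingerprints and names play different parts. There are many
fingerprints, so one of them detects all inconsistencies, but they cannot
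appear in tags without spoiling the count in Lemma~\ref{lem:yes}. There are
few expander maps, and they serve to spread the nodes of the tree over the
tags.

\begin{lemma}\label{lem:no}
If $\Psi$ is unsatisfiable and $\ell|S|<2^s$, then there is a $3m^2$-sparse
$S$-refutation.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the set of names that occur in the tags of $S$, so that
$|\mathcal N|<2^s$. If $u$ is supported in the dyadic interval $J$, its
$J$-names are the $q$ names $(J,\Gamma_z,\Gamma_z(u))$. Let $U_J$ be the set
of vectors supported in $J$ whose $J$-names all belong to $\mathcal N$.

Any $U\subseteq U_J$ has at least $|U|$ distinct $J$-names. This follows from
Lemma~\ref{lem:guv}, applied to the set of values of these names, which has
fewer than $2^s$ elements. In particular $|U_J|<2^s$. By Hall's theorem we can
choose a $J$-name $\nu_J(u)$ for each $u\in U_J$ so that $\nu_J$ is injective
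on $U_J$. For every other vector $u$ supported in $J$, let $\nu_J(u)$ be one
of its $J$-names outside $\mathcal N$.

Two distinct vectors have the same fingerprint for fewer than $m$ values of
$\zeta$. The sets $U_J$ contain fewer than $2m\cdot2^{2s}$ pairs in total, and
$2m^22^{2s}\le2^{3s}$. We can therefore fix a fingerprint $\pi$ that is
injective on each $U_J$.

\emph{The tree.} A frame is a triple $(J,h,u)$, where $h$ is one of our maps
and $u$ is supported in $J$. It stands for the name $\nu_J(u)$ and for the two
facts $(J,\pi,\pi(u))$ and $(J,h,h(u))$. A stack of at most $\ell$ frames thus
defines a record, whose tag lists the names of the frames in order. The
following branching procedure $\Read(J,h)$ either stops the whole computation
or adds one frame $(J,h,u)$ to the stack.
\begin{enumerate}
\item If $J=\{i\}$, \emph{branch} over the two vectors $u$ supported in $J$,
push $(J,h,u)$ and return.
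\item Otherwise let $J',J''$ be the halves of $J$. Call $\Read(J',h)$ and
$\Read(J'',h)$. Let $u',u''$ be the vectors they push, let $u=u'+u''$, and let
$h^*$ be the map in the name $\nu_J(u)$.
\item Call $\Read(J',h^*)$ and $\Read(J'',h^*)$. If they do not push the
vectors $u'$ and $u''$ again, \emph{stop}.
\item \emph{Merge}: replace these four frames by $(J,h,u)$ and return.
\end{enumerate}
The main computation starts with the empty stack and calls $\Read([m],\pi)$.
The vector pushed by this call falsifies some clause $C$ of $\Psi$. The
computation then calls $\Read([m],\gamma_C)$ and stops. The stack never holds
more than $3g+2=\ell$ frames.

The nodes of our tree are the initial configuration and the configurations
reached just after a branch or a merge, over all possible runs. Each node is
labeled with the record of its stack. We cut a run as soon as it reaches a
node whose tag is not in $S$. At a node whose tag is in $S$, every frame
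$(J,h,u)$ has $\nu_J(u)\in\mathcal N$, and hence $u\in U_J$.

\emph{The tree is an $S$-refutation.} Consider a node with label $R$ and with
tag in $S$, and look at the next operation.
\begin{itemize}
\item It is a branch on $i$. Each vector of $[R]$ satisfies the record of the
child that corresponds to its $i$-th coordinate.
\item It is a merge. By linearity, the first two of the four frames imply the
facts $(J,\pi,\pi(u))$ and $(J,h,h(u))$. The last two imply
$(J,h^*,h^*(u))=\nu_J(u)$. So each vector of $[R]$ satisfies the record of the
child.
\item It is a stop. If the stack holds two different vectors for one interval
$J$, they are in $U_J$ and have different fingerprints, so $[R]=\emptyset$.
Otherwise this is the final stop, and both main calls pushed the same vector
$u$. Then $R$ contains $([m],\gamma_C,\gamma_C(u))$, and all vectors of $[R]$
falsify $C$.
\end{itemize}
In each case the required clause is a rule.

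\emph{The tree is sparse.} Each edge completes one call. A run makes at most
$2(4^{g+1}-1)/3$ calls, so the tree has at most $3m^2$ levels. It suffices to
show that a node with tag in $S$ is determined by its depth and its tag.

The intervals of the successive calls are the same in all runs. The depth of a
node therefore determines which calls produced the frames on its stack. The
tag determines the vectors of these frames, because $\nu_J$ is injective on
$U_J$. Now, in a completed call that pushes $u$, every branch on a coordinate
$i$ chose the value $u_i$. This follows by induction on the length of the
interval, using the test in step~3. Finally, every branch made so far took
place in one of the calls whose frames are on the stack. So all branching
choices are determined, and so is the node.
\end{proof}

\paragraph{Checking a refutation in few rounds.} Fix integers $A\ge2$ and
$d\ge1$. Suppose that each tag $\tau$ has been given a set of guards
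$\Lambda(\tau)\subseteq\mathcal Y$. A \textbf{goal} is a clause
$\neg R\lor\bigvee_{R'\in B}R'$ on records with $|B|\le Ad$. We define a
waiting machine $\mathcal M$ as follows.
\begin{itemize}
\item A state is a list of at most $2Ad+1$ goals, read as their conjunction.
The initial state is $(\neg\rho)$ and the final state is the empty list.
\item There is an unguarded move from $G$ to $G'$ whenever
$\Delta\land G'\models G$.
\item Suppose that the last goal of a state has negative literal $\neg R$, and
that $R$ has tag $\tau$. For each $y\in\Lambda(\tau)$ there is a move with
guard $y$ that deletes this goal.
\end{itemize}
Rules and goals have only one negative literal. They are dual-Horn clauses, so
the entailments can be tested in polynomial time.

\begin{lemma}\label{lem:schedule}
Let $r=(4A)^d$ and $Y_1,\dots,Y_r\subseteq\mathcal Y$. Put
$S_j=\{\tau\mid\Lambda(\tau)\subseteq Y_j\}$ and $S=\bigcup_jS_j$. If there is
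a $K$-sparse $S$-refutation and $K\sum_j|S_j|<A^{2d}$, then $\mathcal M$ beats
$Y_1,\dots,Y_r$.
\end{lemma}

\begin{proof}
A \emph{piece} is a nonempty connected set $P$ of nodes of the refutation. Its
\emph{holes} are the nodes outside $P$ whose parent is in $P$. Let $c(P)$ be
the clause $\neg R\lor\bigvee_{R'\in B}R'$, where $R$ labels the top node of
$P$ and $B$ is the set of labels of its holes. For a set $I$ of rounds, let
$W(P,I)$ be the number of pairs $(v,j)\in P\times I$ such that the tag of $v$
is in $S_j$.

\begin{claim*}
Let $0\le i\le d$. Let $P$ be a piece with at most $A(d-i)$ holes, and let $I$
be a set of $(4A)^i$ consecutive rounds with $W(P,I)<A^{2i}$. For every list
$G$ of at most $2A(d-i)$ goals, the machine can go from $(G,c(P))$ to $G$
during $I$.
\end{claim*}

The lemma is the case $i=d$, with $P$ the whole tree and $G$ empty. Indeed, we
then have $c(P)=\neg\rho$ and $W(P,[r])\le K\sum_j|S_j|$.

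We prove the claim by induction on $i$. If $i=0$, then $I=\{j\}$ and
$W(P,I)=0$. The tag of the top node of $P$ is not in $S_j$, so it has a guard
outside $Y_j$. The corresponding move deletes $c(P)$.

Let $i\ge1$, and give each node $v\in P$ the weight $W(\{v\},I)$. As long as
possible, take a lowest node whose subtree in the remaining part of $P$ has
weight at least $A^{2i-1}$, mark this node, and set that subtree aside. Fewer
than $A$ nodes get marked. Deleting the marked nodes from $P$ leaves pieces
$P_1,\dots,P_e$, with $e\le2A-1$ since the tree is binary. Each of them has
weight less than $A^{2i-1}$. Their holes are marked nodes or holes of $P$, so
each has at most $A(d-i+1)$ holes.

A marked node $v$ has a child or has positive weight. In both cases its tag is
in $S$, so $c(\{v\})$ is a rule. It follows that
\begin{equation}\label{eq:split}
 \Delta\land c(P_1)\land\dots\land c(P_e)\models c(P).
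\end{equation}
To see this, note that $P$ is partitioned into the pieces $P_1,\dots,P_e$ and
the marked singletons. In a model of the left side, a part whose top label is
true has a hole whose label is true. That hole is the top of a lower part or a
hole of $P$. Hence, if the top label of $P$ is true, we can descend to a hole
of $P$ whose label is true.

After the first round of $I$, choose $3A$ disjoint slots, each made of
$(4A)^{i-1}$ consecutive rounds of $I$. For each $P_k$, fewer than $A$ slots
$I'$ satisfy $W(P_k,I')\ge A^{2i-2}$, which leaves more than $2A$ other slots.
We can thus greedily assign distinct slots $I_k$ to the pieces $P_k$ so that
$W(P_k,I_k)<A^{2i-2}$. Renumber the pieces so that $I_1,\dots,I_e$ come in
this order. By~\eqref{eq:split}, the machine can move in the first round of
$I$ to $(G,c(P_e),\dots,c(P_1))$. By induction it then removes $c(P_k)$ during
$I_k$, for $k=1,\dots,e$, and it waits in all other rounds.
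\end{proof}

For large $A$, the lemma says that $r$ rounds overcome obstacles of total size
nearly $r^2/K$. This is where the square root comes from.

\paragraph{Shortest abductive explanations.} It remains to choose the guards
and the parameters.

\begin{theorem}\label{th:hard}
There is a deterministic quasi-polynomial time reduction that maps a 3-CNF
$\Psi$ to an \OBDD{} $\phi$ on $n$ variables, with $|\phi|\le2^{\log^4n}$ and
with model $\mathbf0$, such that:
\begin{itemize}
\item if $\Psi$ is satisfiable, then $\opt(\phi,\mathbf0)\le n^{1/2+o(1)}$;
\item if $\Psi$ is unsatisfiable, then $\opt(\phi,\mathbf0)\ge n^{1-o(1)}$.
\end{itemize}
Consequently, unless $\NP\subseteq\QP$, there is no constant $c$ for which a
quasi-polynomial algorithm approximates shortest explanations within
$n^{1/2-\eps}\log^cN$, or always finds an explanation of size at most
$\opt(\phi,\x)^{2-\eps}\log^cN$.
\end{theorem}

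\begin{proof}
By adding variables, we may assume that $\Psi$ has $m=2^g$ variables and at
most $m$ clauses, with $g$ sufficiently large. Asymptotic notation refers to
$g\to\infty$. Set
\[
 A=g,\qquad d=g^5,\qquad L=A^d,\qquad r=(4A)^d=L^{1+o(1)},\qquad
 s=\lceil3\log L\rceil .
\]
Then $2^s\ge2m^2$ and $2^s>\ell L^2$. Build the records and the rules with
this value of $s$. Since $\log q=O(g)$, there are $2^{O(g^7\log g)}$ records,
and $(2mq)^\ell=2^{O(g^2)}=L^{o(1)}$.

Encode the tags injectively as vectors of $\F_2^a$, with $a=O(g^7\log g)$. Let
$\Gamma'_z$, for $z\in\F_{q'}$, be the expander maps with parameters
$(a,\eta,g)$, where $\eta=g^{g^4}$. Note that $\eta^g=L$. Define
\[
 \mathcal Y=\F_{q'}^{\,g},\qquad
 \Lambda(\tau)=\{\Gamma'_z(\tau)\mid z\in\F_{q'}\}.
\]
We have $|\Lambda(\tau)|\le q'<2a\eta g=L^{o(1)}$ and
$|\mathcal Y|\le(2ag)^gL=L^{1+o(1)}$.

A state of $\mathcal M$ mentions $O(A^2d^2)=O(g^{12})$ records. The machine
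therefore has fewer than $2^\beta$ states and moves, with
$\beta=O(g^{19}\log g)$. Lemma~\ref{lem:obdd} gives an \OBDD{} $\phi$ with
\[
 n=2r(\beta L+|\mathcal Y|)=L^{2+o(1)}
\]
variables. As $\log n\ge g^5$, its size $O(n4^\beta)$ is at most
$2^{\log^4n}$. The whole construction takes time $2^{O(g^{20})}$, which is
quasi-polynomial in $m$.

Suppose that $\Psi$ is satisfiable, and evaluate states in the model given by
Lemma~\ref{lem:yes}. Let $Y$ be the union of the sets $\Lambda(\tau)$ over the
tags $\tau$ of true records, so that $|Y|=L^{o(1)}$. The initial state is
false and the final state is true. An unguarded move takes a false state to a
false state, because $\Delta$ is true. A move with a guard outside $Y$ deletes
a goal whose literal $\neg R$ is true, so it also takes a false state to a
false state. Hence $Y$ blocks $\mathcal M$, and
\[
 \opt(\phi,\mathbf0)\le2r|Y|=L^{1+o(1)}=n^{1/2+o(1)}.
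\]

Suppose now that $\Psi$ is unsatisfiable and that $T$ is an explanation with
$|T|<L^2/(3m^2)$. Since $L\le r$, Lemma~\ref{lem:obdd} gives a sequence
$Y_1,\dots,Y_r$ that $\mathcal M$ does not beat, with
$|Y_j|\le|T|/r<L=\eta^g$. Define $S_j$ and $S$ as in
Lemma~\ref{lem:schedule}. Lemma~\ref{lem:guv} gives $|S_j|\le|Y_j|$, and so
\[
 3m^2\sum_j|S_j|\le3m^2|T|<L^2=A^{2d}.
\]
In particular $\ell|S|<2^s$, and Lemma~\ref{lem:no} provides a $3m^2$-sparse
$S$-refutation. By Lemma~\ref{lem:schedule} the machine beats the sequence, a
contradiction. Therefore $\opt(\phi,\mathbf0)\ge L^2/(3m^2)=n^{1-o(1)}$.

On these instances $\log^cN=n^{o(1)}$. In the satisfiable case, either
algorithm in the statement would return an explanation of size at most
$n^{1-\eps/2+o(1)}$. It would thus decide 3-SAT in quasi-polynomial time.
\end{proof}

\section{Approximating explanations without $f^{\pm}$}\label{sec:algo}
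We now match Theorem~\ref{th:hard} with an algorithm that works on the \OBDD{}
directly. The variable order can be divided into $t$ intervals that each
contain at most about $k/t$ variables of an unknown explanation of size $k$.
We describe all such recursive divisions by one linear program. Rounding it
loses little more than a factor $t$ at each level, hence little more than a
factor $k$ in all.

\paragraph{Cutting pairs of nodes.} Fix $\phi$, a model $\x$ and weights $w$.
By inserting redundant tests, arrange $\phi$ in levels $V_0,\dots,V_n$ of at
most $N$ nodes each. The nodes of $V_{i-1}$ test $X_i$ and have their children
in $V_i$. The root $p^*$ is in $V_0$, and $V_n=\{\top,\bot\}$.

\begin{definition}
Let $I=(a,b]$ be an interval of indices, with $0\le a\le b\le n$. A set
$T\subseteq I$ \textbf{cuts} a pair $(p,p')\in V_a\times V_b$ if no path from
$p$ to $p'$ agrees with $\x$ on $T$. The vector
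$\chi_T\in\{0,1\}^{V_a\times V_b}$ indicates the pairs cut by $T$.
\end{definition}

The explanations are the sets that cut $(p^*,\bot)$. Fix an integer $t\ge2$. A
\textbf{split} of $(a,b]$ is a sequence of $t$ intervals $I_j=(a_{j-1},a_j]$
with $a=a_0\le\dots\le a_t=b$. Since paths can be concatenated, we have:
\begin{equation}\label{eq:cut}
\begin{gathered}
 T\text{ cuts }(p_0,p_t)\text{ if and only if, for all }
 p_1\in V_{a_1},\dots,p_{t-1}\in V_{a_{t-1}},\\
 \text{there is a $j$ such that }T\cap I_j\text{ cuts }(p_{j-1},p_j).
\end{gathered}
\end{equation}

\paragraph{A relaxation.} We define polytopes $\mathcal P_i(I)$ of pairs
$(z,c)$, where $z\in[0,1]^{V_a\times V_b}$ and $c\ge0$. The polytope
$\mathcal P_0(I)$ is the convex hull of the points $(\chi_T,w(T))$ with
$T\subseteq I$ and $|T|\le1$. For $i\ge1$, say that $(z,c)$ \textbf{arises
from} the split $I_1,\dots,I_t$ if $0\le z\le1$ and there are points
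$(z_j,c_j)\in\mathcal P_{i-1}(I_j)$ with
\begin{equation}\label{eq:lp}
 c=\sum_{j=1}^tc_j
 \qquad\text{and}\qquad
 z(p_0,p_t)\le\sum_{j=1}^tz_j(p_{j-1},p_j)
 \quad\text{for all }p_0\in V_{a_0},\dots,p_t\in V_{a_t}.
\end{equation}
Then $\mathcal P_i(I)$ is the convex hull of the points that arise from the
splits of $I$.

\begin{lemma}\label{lem:lp}
If $T\subseteq I$ and $|T|\le t^i$, then $(\chi_T,w(T))\in\mathcal P_i(I)$.
Moreover, one can minimize $c$ over the points $(z,c)\in\mathcal P_D((0,n])$
with $z(p^*,\bot)=1$ in time $N^{O(t(D+1))}$. Within the same time one obtains
a decomposition of an optimal point along the recursive definition.
\end{lemma}

\begin{proof}
The first statement follows by induction on $i$. Choose a split whose
intervals each contain at most $t^{i-1}$ elements of $T$, and
use~\eqref{eq:cut} to verify~\eqref{eq:lp}.

For the second, we use the standard linear program for the convex hull of a
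union \citep{balas}. Unfold the definition into a tree, in which an interval
has one child for each of its splits and a split has its $t$ intervals as
children. Give each node a mass $\mu\ge0$ and variables that stand for
$\mu\cdot(z,c)$. The root has mass $1$. The mass and the variables of an
interval of level $i\ge1$ are the sums of those of its splits. The intervals
of a split have the same mass as the split. At a split we
impose~\eqref{eq:lp}, which is homogeneous, and we require the variables for
$\mu z$ to lie in $[0,\mu]$. At level $0$, the variables are a nonnegative
combination of the points $(\chi_T,w(T))$, $|T|\le1$, whose coefficients sum
to $\mu$.

The points that arise from a fixed split form a convex set, so every point of
$\mathcal P_D((0,n])$ gives a solution of this program. Conversely, dividing
by the masses at the nodes of positive mass turns a solution into a
decomposition. An interval has at most $(n+1)^{t-1}$ splits, and a split has
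$O(N^{t+1})$ constraints. The program thus has size $N^{O(t(D+1))}$, and it
can be solved in time polynomial in its size.
\end{proof}

\paragraph{Rounding.} We use the following theorem of Chv\'atal
\citep{chvatal}. For weighted set cover on $M\ge1$ elements, the greedy
algorithm returns a cover whose cost is at most $1+\ln M$ times that of any
fractional cover. Our elements are pairs of nodes, so we put $H=1+2\ln N$.

\begin{definition}
A \textbf{$\delta$-cover} of a vector $z$ on the interval $I$ is a list of
sets $T\subseteq I$ with coefficients $\lambda_T\ge0$ such that
$\sum_T\lambda_T\chi_T\ge z-\delta$ in every coordinate. Its \textbf{cost} is
$\sum_T\lambda_Tw(T)$.
\end{definition}

\begin{lemma}\label{lem:round}
Let $e\ge0$ be an integer. From a decomposition of $(z,c)\in\mathcal P_i(I)$
one can compute a $(2t)^i2^{-e}$-cover of $z$ of cost at most
$\big(2(e+1)Ht\big)^i\,c$, in time polynomial in $e$ and in the size of the
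decomposition.
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=0$, the decomposition is itself a $0$-cover of
cost $c$. Taking a convex combination of covers preserves both guarantees. For
$i\ge1$ it is therefore enough to treat a point $(z,c)$ that arises from a
split $I_1,\dots,I_t$.

Put $\delta=(2t)^{i-1}2^{-e}$. By induction each $z_j$ has a $\delta$-cover of
cost $C_j\le(2(e+1)Ht)^{i-1}c_j$. Let $\hat z_j=\sum_T\lambda_T\chi_T$ be the
vector of this cover, so that $\hat z_j\ge z_j-\delta$.

Fix $\theta\in\{1,1/2,\dots,2^{-e}\}$. Multiplying the coefficients of the
$j$-th cover by $t/\theta$ gives a fractional cover of the pairs on which
$\hat z_j\ge\theta/t$. The union of the sets chosen by the greedy algorithm is
a subset of $I_j$ that cuts all these pairs, and its weight is at most
$HtC_j/\theta$. Let $T_\theta$ be the union of these $t$ subsets.

If $z(p_0,p_t)-t\delta\ge\theta$, then $T_\theta$ cuts $(p_0,p_t)$. Indeed,
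for any intermediate nodes, \eqref{eq:lp} gives
$\sum_j\hat z_j(p_{j-1},p_j)\ge\theta$. One of the terms is at least
$\theta/t$, so the corresponding pair is cut, and~\eqref{eq:cut} applies.

We output the $e+1$ sets $T_\theta$, with coefficients $2\theta$. The cost is
at most $2(e+1)Ht\sum_jC_j$, as required. Consider a pair, and let
$\xi=z(p_0,p_t)-t\delta\le1$. If $\xi\ge2^{-e}$, then the largest
$\theta\le\xi$ satisfies $2\theta\ge\xi$, and $T_\theta$ cuts the pair. If
$\xi<2^{-e}\le\delta$, then $z(p_0,p_t)-(t+1)\delta<0$. In both cases the sets
that cut the pair have total coefficient at least $z(p_0,p_t)-2t\delta$.

Each split in the decomposition produces only $e+1$ sets, which gives the
running time.
\end{proof}

\begin{lemma}\label{lem:k}
Let $t=\lceil(\log N)^{3/\eps}\rceil$ and $k\in[n]$, and suppose that some
explanation has size at most $k$. In time $N^{O(t\log N)}$ one can compute an
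explanation $T$ such that $w(T)\le2(tk)^{1+\eps}\,w(T^*)$ for every
explanation $T^*$ of size at most $k$.
\end{lemma}

\begin{proof}
Inputs whose size is below a constant depending on $\eps$ are solved
exhaustively, so we may assume that $N$ is large and that $t\le N$. Let
$D=\lceil\log_tk\rceil$, so that $k\le t^D\le tk$. Let
$e=\lceil D\log(2t)\rceil+1$. Then $(2t)^D2^{-e}\le1/2$ and $e=O(\log N)$.
Hence $2(e+1)H\le\log^3N\le t^\eps$.

Lemma~\ref{lem:lp} gives a point $(z,c)$ with $z(p^*,\bot)=1$ and
$c\le w(T^*)$. Lemma~\ref{lem:round} turns it into a $1/2$-cover of cost at
most $t^{(1+\eps)D}c\le(tk)^{1+\eps}c$. The explanations in this cover have
total coefficient at least $1/2$. The lightest of them therefore has weight at
most twice the cost.
\end{proof}

\paragraph{Shortest and preferred explanations.} When an optimal explanation
has many variables, we can afford to take all the cheap variables. This leaves
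at most $\lceil\sqrt n\rceil$ variables to be found by Lemma~\ref{lem:k}.

\begin{theorem}\label{th:algo}
Given an \OBDD{} $\phi$, a model $\x$ and weights $w$, one can compute
deterministically in quasi-polynomial time:
\begin{enumerate}
\item an explanation of size at most
$\opt(\phi,\x)^{2+\eps}\log^{O(1/\eps)}N$;
\item an explanation whose dis-utility is at most
$n^{1/2+\eps}\log^{O(1/\eps)}N$ times the optimum.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, return the empty set if it is an explanation. Otherwise
run the algorithm of Lemma~\ref{lem:k} with unit weights for every $k\in[n]$,
skipping infeasible programs, and keep the shortest result. The run with
$k=\opt(\phi,\x)$ gives the bound.

For the second item, let $k=\lceil\sqrt n\rceil$. For each
$\omega\in\{0,w_1,\dots,w_n\}$, let $F=\{i\mid w_i\le\omega\}$, and condition
$\phi$ on the values of $\x$ on $F$. Run the algorithm of Lemma~\ref{lem:k} on
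the conditioned diagram. If it succeeds, add $F$ to its result, which gives an
explanation for $\phi$. Return the lightest explanation found.

Let $T^*$ be optimal. If $|T^*|\le k$, consider $\omega=0$, for which
$w(F)=0$. Otherwise consider the $k$-th largest weight $\omega$ in $T^*$, for
which $w(F)\le n\omega\le nw(T^*)/k\le\sqrt n\,w(T^*)$. In both cases
$T^*\setminus F$ is an explanation of size at most $k$ for the conditioned
diagram. The ratio is therefore at most $\sqrt n+2(tk)^{1+\eps}$.
\end{proof}

\begin{corollary}
Assume $\NP\not\subseteq\QP$. For shortest explanations of an \OBDD{}, and
also for optimal explanations, the infimum of the exponents $\alpha$ such that
the ratio $n^\alpha\log^{O(1)}N$ is achievable in quasi-polynomial time is
exactly $1/2$.
\end{corollary}

\begin{proof}
Shortest explanations are the case of unit weights. Combine
Theorems~\ref{th:hard} and~\ref{th:algo}.
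\end{proof}

\section{Conclusion}\label{sec:conclusion}
The $\NP$-hardness of shortest and preferred explanations for an \OBDD{}
extends to a polynomial gap, whose exponent in the number of variables is
$1/2$. In quasi-polynomial time one can find an explanation of about the
square of the optimal size, and one cannot do essentially better unless
$\NP\subseteq\QP$. This supports the approach of Ledaguenel, Capelli and
Lagniez: settling for approximate answers does not remove the need for a
richer compiled form such as the dual-rail encoding.

Both sides of the threshold use quasi-polynomial time. We do not know whether
the ratio $n^{1/2+\eps}\log^{O(1)}N$ can be reached in polynomial time, or
whether the ratio $n^{1/2-\eps}$ is $\NP$-hard on diagrams of size polynomial
in $n$. Our algorithm also depends on the variable order, so the exponent for
free binary decision diagrams and for $\mathtt{d\text{-}DNNF}$ circuits, which
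is at least $1/2$, remains to be found.

\end{document}
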